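\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[1]

\begin{document}
\title{Model-Free Prescribed-Time Regulation of Non-Triangular Systems under Far-Field Dominance: An Exact Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global regulation in a prescribed time is studied for uncertain single-input systems that need not be triangular or affine in the input. Unknown control directions, non-vanishing matched disturbances, and stable unmeasured appended dynamics are allowed. For large $|x_{i+1}|$, the $i$th equation must dominate the preceding ones. Near the origin, the system must be a chain with nondegenerate gains, perturbed by linearly bounded triangular terms and by terms of size $\omega_{ij}(|x|)|x_j|$, $j\geq i+2$. We prove that one causal controller can regulate the whole class if and only if $\int_0^1\omega_{ij}(r)^{1/(j-i-1)}\,dr/r<\infty$ for all such $i,j$. In that case, an explicit switching controller does so with bounded input and finitely many switchings. It uses only the measured state, its dimension, the terminal time, and a majorant of the $\omega_{ij}$ up to an unknown factor. The case $\omega_{ij}=0$ already contains the class of Krishnamurthy and Khorrami, with none of their known functions or signs required.
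\end{abstract}

\section{Introduction}
A finite-time controller has a settling time that depends on the initial state \cite{BB00}, and a fixed-time controller bounds that time uniformly \cite{Pol12}. In prescribed-time control \cite{SWHK17}, the designer selects the deadline $T$; see \cite{Bin26} for a recent survey. Three lines of work on uncertain plants are relevant here.
\begin{itemize}
\item {\em Scaling designs.} State or time scaling has been applied to normal forms \cite{SWHK17} and to systems with triangularly bounded uncertainty \cite{KKK20,ZS21}. Krishnamurthy and Khorrami \cite{KK21} add an unknown input gain of known sign, a non-vanishing matched disturbance, and appended dynamics. They need known bounding functions and known upper diagonal coefficients that satisfy the cascading dominance condition of \cite{KK04}.
\item {\em Searches for the control direction.} Nussbaum gains give prescribed-time stabilization with unknown directions in \cite{HLLN24}. Zheng et al.\ \cite{Zhe23} treat unknown directions together with unstructured nonlinearities, using barrier functions and logic-based switching. Theirs is the earlier design closest to ours.
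\item {\em Funnel designs.} Nested barriers remove the need for a model in pure-feedback systems \cite{BR14} and in systems with measured output derivatives and unknown direction \cite{BIR21}. Lanza \cite{Lan24} obtains exact tracking at a prescribed time in this way.
\end{itemize}
To our knowledge, these results all rest on a normal form or on lower triangular bounds. Non-triangular and feedforward systems, more general cascades, and unknown gain signs are listed as open directions in \cite{KK21}.

We consider the systems
\begin{align}
\dot x_i&=f_i(z,x,u,t),\quad i=1,\ldots,n,\nonumber\\
\dot z&=q(z,x,u,t),\label{sys}
\end{align}
where $n\geq2$, the state $x\in\mathbb R^n$ is measured, $z$ is unmeasured, and $u\in\mathbb R$. All of $f_1,\ldots,f_n,q$ are unknown. The main theorem of \cite{KK21} is improved in three ways.

First, the controller needs no coefficient, global bounding function, or sign. The control directions near the origin may even be opposite to those far from it.

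Second, cascading dominance is replaced by a weaker condition at infinity. Where \cite{KK21} needs a ratio of coefficients to be bounded in a later state variable, sublinear growth is now allowed. Linear growth can make regulation impossible (Proposition~1).

Third, within the resulting class, we determine exactly which non-triangular terms can be tolerated near the origin. The criterion is the integral test \eqref{test}. Theorem~1 proves its sufficiency, and Theorem~2 proves its necessity for all causal controllers, even with unbounded inputs. Osgood integrals also appear in the converse results of \cite{ACVC26}. Those results assume a bound on the closed-loop vector field, whereas the obstruction here comes from the plant uncertainty alone.

The design alternates between two tasks. A steering procedure uses only the behavior at infinity to bring $x$ very near the origin very quickly. A linear time-varying law then tries to hold $x$ in a tube that closes at time $T$. If it fails, the procedure restarts with other gains and signs.

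Section~\ref{sec:form} states the assumptions and Section~\ref{sec:design} gives the controller. Sufficiency and necessity are proved in Sections~\ref{sec:proof} and \ref{sec:nec}. An example and conclusions follow.

\section{Notations, Control Objective, and Assumptions}
\label{sec:form}
\noindent{\bf Notations:}
\begin{itemize}
\item $|\cdot|$ is the maximum norm. $S(a)$ equals $1$ for $a\geq0$ and $-1$ for $a<0$. We write $x_{n+1}=u$.
\item The appended state is split as $z=(z_a,z_b)$. Either part may be absent.
\item $\omega=(\omega_{ij})$ is a family of continuous nondecreasing functions $[0,1]\to[0,\infty)$, indexed by $i\geq1$ and $i+2\leq j\leq n$.
\end{itemize}
The functions $f_i$ and $q$ are continuous in $(z,x,u)$, measurable in $t\in[0,T)$, and bounded on bounded sets. Solutions are locally absolutely continuous and need not be unique. Differential relations are understood almost everywhere.

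Given $T>0$, the objective is that $x(t)\to0$ as $t\to T$ from every initial condition, with $u$ and $z$ bounded on $[0,T)$. None of the constants or signs below is known to the designer.

\noindent{\bf Assumption A1} ({\em Far-field dominance}):
For each $i=1,\ldots,n$, there is a sign $b_i\in\{-1,1\}$ with the following property. For all $R,Q>0$, there is $v>0$ such that
\begin{align}
b_iS(x_{i+1})f_i\geq Q\Big(1+\sum_{j<i}|f_j|\Big)\label{A1}
\end{align}
at all $(z,x,u,t)$ with $|z_a|,|x_1|,\ldots,|x_i|\leq R$ and $|x_{i+1}|\geq v$.

\noindent{\bf Assumption A2} ({\em Structure near the origin}):
For each $R>0$, there are $L\geq1$ and signs $\beta_1,\ldots,\beta_{n-1}$ with the following property. At all $(z,x,u,t)$ with $|z_a|\leq R$ and $|x|\leq1/L$, and for $i\leq n-1$, one can write $f_i=g_ix_{i+1}+\phi_i$ with
\begin{gather}
1/L\leq\beta_ig_i\leq L,\label{A2g}\\
|\phi_i|\leq L\sum_{j\leq i}|x_j|+L\sum_{j=i+2}^n\omega_{ij}(|x|)|x_j|.\label{A2p}
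\end{gather}
Here $g_i$ and $\phi_i$ may depend on all of $(z,x,u,t)$.

\noindent{\bf Assumption A3} ({\em Appended dynamics}):
Along any solution of \eqref{sys} on an interval $[0,t_f)$, $t_f\leq T$, with locally bounded input: (i) if $x$ and $u$ are bounded, then $z$ is bounded; (ii) if $x_1$ is bounded, then $z_a$ is bounded.

The class of plants satisfying A1--A3 is denoted by $\mathcal P(\omega)$. Assumption A2 says nothing about $f_n$, which may contain a non-vanishing disturbance. The integral test is
\begin{align}
\int_0^1\frac{\omega_{ij}(r)^{1/(j-i-1)}}{r}\,dr<\infty\quad\text{for all }j\geq i+2.\label{test}
\end{align}

\noindent{\bf Remark 1:}
Under the regularity stated above, every plant of \cite{KK21} belongs to $\mathcal P(0)$, with $z=z_b$. In the notation of that paper, $f_i=\phi_{(i,i+1)}(x,t)x_{i+1}+\phi_i$ for $i<n$ and $f_n=hu+\phi_n$. Fix $i<n$ and bound $x_1,\ldots,x_i$. Assumptions A1, A2, A4, and A5 of \cite{KK21} give a constant $C$ with
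\[
1+|\phi_i|+\sum_{j<i}|f_j|\leq C\phi_{(i,i+1)}.
\]
Hence \eqref{A1} holds for $|x_{i+1}|\geq C(Q+1)$. For $i=n$, the whole of $x$ is bounded. Then $f_1,\ldots,f_{n-1},\phi_n$ are bounded, and \eqref{A1} follows from $h\geq\underline h>0$. Continuity of the coefficients and bounding functions on $\{|x|\leq1\}\times[0,T]$ gives our A2 with $\omega=0$. Their A6 gives our A3.

No part of the analysis in \cite{KK21} is used below. In particular, boundedness of the input needs a new argument. The law printed there has magnitude at least $\Gamma(x_1)\gamma_2(t)/\gamma_1(t)$, which is unbounded as $t\to T$ if $\Gamma(0)>0$ and $x_1\to0$. $\diamond$

\section{Control Design}
\label{sec:design}
\subsection{Scale Functions}
Choose a continuous nondecreasing $w:[0,1]\to[0,\infty)$ with
\begin{align}
\int_0^1\frac{w(r)}r\,dr<\infty,\qquad \omega_{ij}\leq c\,w^{j-i-1}\label{w}
\end{align}
for some constant $c\geq1$, which need not be known. Under \eqref{test}, one can take $w=\max_{i,j}\omega_{ij}^{1/(j-i-1)}$, or $w=0$ if $n=2$. Put $w(r)=w(1)$ for $r>1$. For $r>0$, define
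\begin{align}
\lambda(r)=r+r\int_r^\infty\frac{w(a)}{a^2}\,da,\quad I(r)=\int_0^r\frac{\lambda(a)}a\,da.\label{lam}
\end{align}
Lemma~1 shows that both are increasing bijections of $(0,\infty)$.

\subsection{Rounds and Their Parameters}
The controller runs in rounds $K=K_0,K_0+1,\ldots$, where $K_0\geq2$ is any integer. Round $K$ starts at a time $t_K<T$, with $t_{K_0}=0$. It consists of steering phases $1,\ldots,n$ followed by a terminal phase. Trying candidates until a monitor stops rejecting them is a classical idea of universal adaptive control \cite{Mar85,FB86}.

The gains and signs of round $K$ are, for $i=1,\ldots,n$,
\begin{gather}
k_0=1,\quad k_i=(Kk_{i-1})^2,\quad M=k_n,\label{gains}\\
s_i=(-1)^{\lfloor K/2^{i-1}\rfloor}.\nonumber
\end{gather}
Every sign vector occurs in any $2^n$ consecutive rounds. The tube of round $K$ is described on $[0,T)$ by
\begin{gather}
r(t)=\min\Big\{\lambda^{-1}\Big(\frac1M\Big),\,I^{-1}\Big(\frac{T-t}M\Big)\Big\},\nonumber\\
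\ell=M\lambda(r),\qquad \rho_i=\frac{r\ell^{n-i}}M.\label{tube}
\end{gather}
With $\hat t=(t_K+T)/2$, the steering tolerance is
\begin{align}
\varepsilon=\min\Big\{\frac{T-t_K}{2n},\,\frac{\rho_1(\hat t)}{2n^2M^{n-1}}\Big\}.\label{eps}
\end{align}

\subsection{Steering Phases}
Phase $i$ makes $x_i$ small while hardly moving $x_1,\ldots,x_{i-1}$. Let it start at $t_0$, and put $\xi=x(t_0)$. If $|\xi_i|\leq\varepsilon$, it ends immediately. Otherwise, define
\begin{align}
W_i=\frac{t-t_0}{\varepsilon}+\sum_{j<i}\frac{(x_j-\xi_j)^2}{\varepsilon^2}+\frac{x_i^2}{(|\xi_i|+\varepsilon)^2}\label{Wi}
\end{align}
and, recursively,
\begin{align}
\alpha_l&=\frac1{1-W_l}\sin\frac1{1-W_l},&& i\leq l\leq n,\label{alpha}\\
W_{l+1}&=\frac{(x_{l+1}-\alpha_l)^2}{c_{l+1}^2},&& i\leq l<n,\label{Wl}
\end{align}
where $c_{l+1}=1+|\xi_{l+1}-\alpha_l(t_0,\xi)|$. Apply $u=\alpha_n$ until the first time at which $|x_i|=\varepsilon$.

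The functions $W_l$ and $\alpha_l$ depend only on $(t,x_1,\ldots,x_l)$. The feedback is smooth on its domain, the open set $\mathcal O=\{W_i<1,\ldots,W_n<1\}$, which contains $(t_0,\xi)$. The nesting of barriers follows \cite{BR14}, and the oscillating gain follows \cite{BIR21}. The particular barrier \eqref{Wi} limits both the duration of the phase and the drift of the earlier coordinates.

\subsection{Terminal Phase}
Put $y_i=x_i/\rho_i$ and
\begin{align}
e_1=y_1,\qquad e_{i+1}=y_{i+1}+s_ik_ie_i\quad(i<n).\label{e}
\end{align}
Apply
\begin{align}
u=-s_nMe_n\label{u}
\end{align}
as long as $|e|<1$. If $|e|$ reaches $1$ before $T$, round $K+1$ starts at that instant. A closed-loop solution is a concatenation of solutions of the successive phases.

\section{Stability Analysis and Main Result}
\label{sec:proof}
Fix a plant in $\mathcal P(\omega)$, a function $w$ satisfying \eqref{w}, and a maximal closed-loop solution on $[0,t_f)$, $t_f\leq T$. Switching times may at this point accumulate at $t_f$. Lemma~1 describes the tube. Lemmas~2--4 apply to every round, and Lemma~5 identifies rounds that cannot fail.

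\noindent{\bf Lemma 1:}
The functions $\lambda$ and $I$ are $C^1$ bijections of $(0,\infty)$ with positive derivatives, and $\lambda(r)\geq r+w(r)$. In each round, $r,\ell,\rho_i$ are positive, nonincreasing, and locally Lipschitz on $[0,T)$, and $r(t)\to0$ as $t\to T$. Moreover,
\begin{align}
\ell\leq1,\quad r\leq\frac\ell M,\quad 0\leq-\ell\frac{\dot\rho_i}{\rho_i}\leq n-i+1.\label{tubebd}
\end{align}

\noindent{\bf Proof of Lemma 1:}
Monotonicity of $w$ gives $\lambda\geq r+w$. Differentiation gives $r\lambda'=\lambda-w$, so $0<r\lambda'\leq\lambda$. By \eqref{w}, $w(0)=0$. Dominated convergence in $\lambda(r)=r+\int_1^\infty w(ra)a^{-2}da$ then gives $\lambda(0^+)=0$. Consequently,
\begin{align}
I(r)=\lambda(r)+\int_0^r\frac{w(a)}a\,da<\infty,\label{I}
\end{align}
and the assertions about $\lambda$ and $I$ follow.

From \eqref{tube}, $r\leq\lambda(r)=\ell/M\leq1/M$, and $r(t)\to0$. Also, $\dot r$ equals either $0$ or $-r/\ell$. The last bound in \eqref{tubebd} follows from
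\[
\frac{\dot\rho_i}{\rho_i}=\frac{\dot r}r\Big(1+(n-i)\frac{r\lambda'(r)}{\lambda(r)}\Big).\quad\diamond
\]

We will use the following elementary {\em crossing rule}. Suppose that $W$ is absolutely continuous and that $\dot W\leq0$ at almost every time when $W$ lies in a nonempty interval $(a,a')$. If $W\leq a$ at some time, then $W\leq a$ at all later times.

\noindent{\bf Lemma 2:}
Suppose that steering phase $i$ starts at $t_0$, with $t_0+\varepsilon<T$. Then it ends at a time $t_1<t_0+\varepsilon$, with $|x_i(t_1)|\leq\varepsilon$. During the phase, $x,z,u$ are bounded and
\begin{align}
|x_i|<|\xi_i|+\varepsilon,\qquad |x_j-\xi_j|<\varepsilon\quad(j<i).\label{drift}
\end{align}

\noindent{\bf Proof of Lemma 2:}
By induction over the phases, we may assume that $x,z,u$ are bounded before $t_0$. The case $|\xi_i|\leq\varepsilon$ is trivial. Otherwise, let $J=[t_0,t_1)$ be the interval on which the solution exists and the phase is active. On $J$, we have $(t,x)\in\mathcal O$ and $|x_i|>\varepsilon$. The inequality $W_i<1$ gives \eqref{drift} and $t_1\leq t_0+\varepsilon$. In particular, $x_1$ is bounded, so $z_a$ is bounded by A3(ii).

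We prove by induction on $l=i,\ldots,n$ that $\sup_JW_l<1$. Assume this for the indices from $i$ to $l-1$.

If $l>i$, then $(t,x_1,\ldots,x_{l-1})$ stays in a compact subset of the domain of $\alpha_{l-1}$. Thus $\alpha_{l-1}$ and its first partial derivatives are bounded on $J$. So is $x_l$, because $|x_l-\alpha_{l-1}|<c_l$. It follows that $x_1,\ldots,x_l$ and the first partial derivatives of $W_l$ are bounded on $J$. For $l=i$, this is immediate from \eqref{drift}. In both cases, with $a_l=\partial W_l/\partial x_l$, there is a constant $C$ such that
\[
\dot W_l\leq a_lf_l+C\Big(1+\sum_{j<l}|f_j|\Big)\quad\text{on }J.
\]
There is also $\underline a>0$ such that $|a_l|\geq\underline a$ whenever $W_l\geq1/4$. Indeed, $|a_i|\geq2\varepsilon/(|\xi_i|+\varepsilon)^2$, and $|a_l|=2\sqrt{W_l}/c_l$ for $l>i$.

Apply A1 at index $l$ with $Q=(C+1)/\underline a$, and let $v$ be the resulting threshold. Put $c_{n+1}=0$, so that $|x_{l+1}-\alpha_l|\leq c_{l+1}$ also for $l=n$. Then
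\begin{align}
\dot W_l\leq-1\ \text{ if }\ W_l\geq\tfrac14\ \text{ and }\ {-b_lS(a_l)\alpha_l}\geq v+c_{l+1}.\label{neg}
\end{align}
This uses no bound on $x_{l+1},\ldots,x_n$, $u$, or $z_b$.

Let $W^0=\max\{1/4,W_l(t_0)\}<1$. As $W_l\uparrow1$, the function \eqref{alpha} takes arbitrarily large values of both signs. Hence, for each $\sigma\in\{-1,1\}$, there is a nonempty open interval $B_\sigma$, with closure in $(W^0,1)$, such that
\[
W_l\in B_\sigma\ \Longrightarrow\ -b_l\sigma\alpha_l\geq v+c_{l+1}.
\]
Suppose that $W_l(t'')>\sup(B_{-1}\cup B_1)$ for some $t''\in J$. Let $t'$ be the last time before $t''$ at which $W_l=W^0$. On $[t',t'']$, the continuous function $a_l$ does not vanish, so it has a constant sign $\sigma$. By \eqref{neg} and the crossing rule, $W_l$ cannot pass upward through $B_\sigma$ on this interval. This contradiction completes the induction.

Thus $(t,x)$ stays in a compact subset of $\mathcal O$. Hence $u$ is bounded, and $z$ is bounded by A3(i). The right-hand side of \eqref{sys} is then bounded on $J$, so $(x,z)$ has a limit at $t_1$, and $(t_1,x(t_1))\in\mathcal O$. In particular, $t_1<t_0+\varepsilon$ and \eqref{drift} holds at $t_1$. If $|x_i(t_1)|>\varepsilon$, the Carath\'eodory existence theorem would continue the same phase beyond $t_1$. Therefore $|x_i(t_1)|=\varepsilon$. $\diamond$

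\noindent{\bf Lemma 3:}
Every round that starts reaches its terminal phase before $\hat t$, and enters it with $|e|\leq1/2$.

\noindent{\bf Proof of Lemma 3:}
Since $t_K+n\varepsilon\leq\hat t<T$, Lemma~2 applies to the $n$ steering phases in turn. After phase $j$, we have $|x_j|\leq\varepsilon$, and each later phase moves $x_j$ by less than $\varepsilon$. Steering therefore ends at a time $t<\hat t$ with $|x|\leq n\varepsilon$. By Lemma~1, $\rho_j(t)\geq\rho_1(\hat t)$. Now \eqref{e} and \eqref{eps} give
\[
|e_i|\leq\sum_{j\leq i}M^{i-j}|y_j|\leq\frac{n^2M^{n-1}\varepsilon}{\rho_1(\hat t)}\leq\frac12.\quad\diamond
\]

\noindent{\bf Lemma 4:}
During any terminal phase, $|u|\leq M$ and
\begin{align}
|y_i|\leq2k_{i-1}\leq M,\qquad |x_i|\leq r\ell^{n-i}\leq r\leq\frac1M.\label{box}
\end{align}
Moreover, $|x_1(t)|\leq|x_1(0)|+1/K_0$ on $[0,t_f)$, and $z_a$ is bounded on $[0,t_f)$.

\noindent{\bf Proof of Lemma 4:}
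The inequality $|e|\leq1$ gives $|u|\leq M$, $|y_1|\leq1$, and $|y_{i+1}|\leq1+k_i$. This proves \eqref{box}.

In round $K$, we have $|x_1|\leq|x_1(t_K)|+\varepsilon$ during the first steering phase and $|x_1|\leq n\varepsilon$ during the other steering phases. Since $n\varepsilon\leq1/M\leq K_0^{-2}$, it follows that $|x_1|\leq|x_1(t_K)|+K_0^{-2}$ throughout the round. For $K>K_0$, the preceding terminal phase gives $|x_1(t_K)|\leq K_0^{-2}$. As $2K_0^{-2}\leq1/K_0$, the bound on $x_1$ follows.

Each compact subinterval of $[0,t_f)$ meets finitely many phases, so $u$ is locally bounded and A3(ii) applies. $\diamond$

Fix $R\geq1$ with $|z_a|\leq R$ on $[0,t_f)$. Take $L$ and $\beta_i$ from A2, and replace $L$ by $cL$, so that \eqref{A2p} holds with $w^{j-i-1}$ in place of $\omega_{ij}$. Let $v_*$ be the threshold in A1 for $i=n$, this $R$, and $Q=2$. These quantities do not depend on the round.

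\noindent{\bf Lemma 5:}
Suppose that
\begin{align}
K\geq\max\{4nL,v_*\},\quad s=(\beta_1,\ldots,\beta_{n-1},b_n).\label{good}
\end{align}
Then $|e|\leq1/2$ throughout the terminal phase of round $K$.

\noindent{\bf Proof of Lemma 5:}
By \eqref{box}, $|x|\leq r\leq1/M\leq1/L$, so A2 applies. Since $\rho_i=\ell\rho_{i+1}$, we have for $i<n$
\[
\ell\dot y_i=g_iy_{i+1}+d_i,\qquad d_i=\frac{\phi_i}{\rho_{i+1}}-\ell\frac{\dot\rho_i}{\rho_i}y_i.
\]
For $j\leq i$, we have $|x_j|/\rho_{i+1}=\ell^{i+1-j}|y_j|\leq2k_{i-1}$. For $j\geq i+2$, put $m=j-i-1\geq1$. Then $w(|x|)\leq\lambda(r)=\ell/M$ gives
\begin{align}
\frac{w(|x|)^m|x_j|}{\rho_{i+1}}\leq\Big(\frac\ell M\Big)^m\frac{|y_j|}{\ell^m}\leq1.\label{key}
\end{align}
Thus the scaled non-triangular terms are bounded independently of the gains. Together with \eqref{tubebd}, these estimates yield
\[
|d_i|\leq2nLk_{i-1}+2nk_{i-1}\leq Kk_{i-1}.
\]
Because $s_ig_i=|g_i|$, equation \eqref{e} gives
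\begin{align*}
\ell\dot e_i&=-|g_i|k_ie_i+\Delta_i,\\
\Delta_i&=g_ie_{i+1}+d_i+s_{i-1}k_{i-1}\ell\dot e_{i-1},
\end{align*}
where the last term is absent for $i=1$. We claim that
\begin{align}
|\Delta_i|\leq\frac{3k_i}{8L},\qquad \ell|\dot e_i|\leq Kk_i\qquad(i<n).\label{ind}
\end{align}
If $i=1$, or if \eqref{ind} holds at index $i-1$, then
\[
|\Delta_i|\leq L+Kk_{i-1}+Kk_{i-1}^2\leq3Kk_{i-1}^2=\frac{3k_i}K.
\]
Since $K\geq8L$, the first bound in \eqref{ind} follows. Then $\ell|\dot e_i|\leq(L+1)k_i\leq Kk_i$, which proves the claim. For $i<n$ and $|e_i|\geq1/2$, we obtain
\[
\ell\frac{d|e_i|}{dt}\leq-\frac{k_i}{2L}+\frac{3k_i}{8L}<0.
\]

For the last coordinate, $\rho_n\dot e_n=f_n+\Delta_n$, where
\[
\Delta_n=-\dot\rho_ny_n+\rho_ns_{n-1}k_{n-1}\dot e_{n-1}.
\]
By \eqref{tubebd}, $|\dot\rho_n|\leq\rho_n/\ell\leq M^{-2}$. Hence
\[
|\Delta_n|\leq M^{-2}(M+Kk_{n-1}^2)\leq2/M\leq1.
\]
If $|e_n|\geq1/2$, then $|u|\geq M/2\geq K\geq v_*$ and $b_nS(u)=-S(e_n)$. Assumption A1 gives $S(e_n)f_n\leq-2$, so $d|e_n|/dt<0$. Lemma~3 and the crossing rule, applied to each $|e_i|$, finish the proof. $\diamond$

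\noindent{\bf Theorem 1:}
Let $\omega$ satisfy \eqref{test}. Choose $w$ as in \eqref{w}, any $T>0$, and any integer $K_0\geq2$. Apply the controller of Section~\ref{sec:design}, which depends only on $(n,T,w,K_0)$, to any plant satisfying A1--A3. Then, from any initial condition, every maximal solution is defined on $[0,T)$, has finitely many switchings, and satisfies
\begin{gather*}
\lim_{t\to T}x(t)=0,\qquad \sup_{[0,T)}\big(|u|+|z|\big)<\infty,\\
\sup_{[0,T)}|x_1|\leq|x_1(0)|+1/K_0.
\end{gather*}
After the last switching, $|x_i(t)|\leq r(t)\ell(t)^{n-i}$ for all $i$.

\noindent{\bf Proof of Theorem 1:}
Some integer $K\geq K_0$ satisfies \eqref{good}, because the sign vectors recur periodically. If round $K$ is reached, it is never left, by Lemma~5. There is therefore a last round. By Lemma~3, its terminal phase is reached, and it remains active up to $t_f$. Lemmas~2 and 4 show that $x$ and $u$ are bounded on $[0,t_f)$. By A3(i), so is $z$.

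If $t_f<T$, then $(x,z)$ has a limit at $t_f$. The solution can be continued in the same phase if $|e(t_f)|<1$, and in a new round if $|e(t_f)|=1$. Both contradict maximality, so $t_f=T$. The remaining assertions follow from Lemma~4 and $r(t)\to0$. $\diamond$

\noindent{\bf Remark 2:}
Two choices of $w$ need no information about the individual plant.
\begin{itemize}
\item The choice $w=0$ serves all of $\mathcal P(0)$, and hence all plants of \cite{KK21}. Here $\lambda(r)=I(r)=r$, and eventually $|x_i(t)|\leq(T-t)^{n+1-i}/M$.
\item The choice $w(r)=(1+\ln(1/r))^{-2}$ serves all families $\omega_{ij}(r)=r^{\gamma_{ij}}$ at once, with unknown $\gamma_{ij}>0$. By \eqref{I}, eventually $|x(t)|\leq\exp(1-M/(T-t))$. $\diamond$
\end{itemize}

\noindent{\bf Remark 3:}
As in \cite{KK21}, the result concerns regulation on $[0,T)$ with exact measurements. The input bound depends on the plant and the trajectory, and Lyapunov stability is not asserted. The steering transients and the gains \eqref{gains} can be very large. The coefficients of \eqref{u} grow without bound as $t\to T$, so sensitivity to noise should be expected \cite{ASHG23}. $\diamond$

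\section{Necessity of the Integral Test and Limits of Dominance}
\label{sec:nec}
\subsection{Causal Controllers}
By a {\em causal controller} we mean any rule that specifies which histories of $(x,u)$ on intervals $[0,t]$, $t<T$, are permitted. A closed-loop solution is a solution of \eqref{sys} whose restrictions to all such intervals in its domain are permitted. This includes dynamic, switching, and delayed feedback. The property we need is that a closed-loop solution up to time $t$ remains one if the plant is altered only from time $t$ on.

The controller {\em regulates} a plant from a given initial state if two conditions hold. Every closed-loop solution, including the trivial one at $t=0$, extends to $[0,T)$. Every closed-loop solution on $[0,T)$ satisfies $x(t)\to0$ as $t\to T$. No input bound is imposed.

Let $\mathcal P_*$ be the union of the classes $\mathcal P(\tilde\omega)$ over all families $\tilde\omega$ that pass the test \eqref{test}.

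\subsection{A Perturbation That Delays Convergence}
Suppose that \eqref{test} fails at $(i,j)$. Put $m=j-i-1$ and
\[
\hat\mu_p=\min\{1,\omega_{ij}(2^{-p})^{1/m}\},\qquad p=0,1,\ldots
\]
This sequence is positive and nonincreasing, and $\sum_p\hat\mu_p=\infty$. Consider plants with no appended state, of the form
\begin{gather}
\dot x_i=x_{i+1}+\delta(t)\psi_{p(t)}(x_j),\qquad \dot x_l=x_{l+1}\ \ (l\neq i),\nonumber\\
\psi_p(a)=\min\big\{1,\ \mu_p^m\max\{|a|-2^{-p},0\}\big\},\label{bad}
\end{gather}
where $|\delta|\leq1$. The functions $\delta(t)$ and $p(t)$ and the numbers $\mu_p$ are selected along one trajectory, as follows.

Let $x_i(0)\neq0$, and choose $p_0\geq0$ with $2^{-p_0}\leq|x_i(0)|$. Time is divided into consecutive stages $p=p_0,p_0+1,\ldots$, and $p(t)$ is the current stage. Call stage $p$ {\em saturated} if $\mu_p^m|x_j|\geq1$ at some time during it. With $N_p$ the number of saturated stages before stage $p$, put
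\[
\mu_p=\min\{\hat\mu_p,2^{-N_p}\},\qquad V_p=\sum_{l=0}^m\mu_p^{l-m}|x_{i+l}|.
\]
Stage $p$ obeys three rules.
\begin{itemize}
\item At its start, $\delta$ is set to $S(x_i)$.
\item The sign $\delta$ is reversed whenever $\delta x_i$ reaches $-2^{-p}\mu_p^m/8$, and is otherwise constant.
\item The stage ends when $V_p$ first reaches $2^{-p-1}$. This rule takes precedence over a simultaneous reversal.
\end{itemize}
Since $\mu_{p+1}\leq\mu_p$, we have $V_{p+1}\geq V_p$. Hence every stage $p$ starts with $V_p\geq2^{-p}$. A stage is {\em completed} if it ends after finitely many reversals.

\noindent{\bf Lemma 6:}
A completed stage $p$ that is not saturated lasts at least $\mu_p/8$. Consequently,
\begin{align}
\sum_{p\ \mathrm{completed}}\mu_p\leq8T+2.\label{sum}
\end{align}

\noindent{\bf Proof of Lemma 6:}
Write $\mu=\mu_p$ and $h=2^{-p}$. Let $t''$ be the end of the stage, and let $t'$ be the last time in it at which $V_p=h$. On $[t',t'']$, we have $V_p\leq h$. Define
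\[
U=\mu^{-m}\delta x_i+\sum_{l=1}^m\mu^{l-m}|x_{i+l}|.
\]
The reversal rule gives $V_p-h/4\leq U\leq V_p$, and $U$ jumps upward at each reversal. Since the stage is not saturated, $\mu^{-m}\psi_p(x_j)\geq|x_j|-h$. Between reversals, therefore,
\begin{align*}
\dot U&\geq\mu^{-m}\psi_p(x_j)-|x_j|-\sum_{l=0}^{m-1}\mu^{l-m}|x_{i+l+1}|\\
&\geq-h-V_p/\mu\geq-2h/\mu.
\end{align*}
It follows that $h/2\geq U(t'')\geq3h/4-2h(t''-t')/\mu$. Hence $t''-t'\geq\mu/8$.

The unsaturated stages thus contribute at most $8T$ to \eqref{sum}. The saturated stages have distinct values of $N_p$, so they contribute at most $\sum_{N\geq0}2^{-N}=2$. $\diamond$

\noindent{\bf Lemma 7:}
A plant \eqref{bad} with measurable $\delta(t)$ and $p(t)$, whose numbers $\mu_p$ come from a finite or infinite sequence of such stages, belongs to $\mathcal P(\omega)\cap\mathcal P_*$.

\noindent{\bf Proof of Lemma 7:}
The plant is an integrator chain with a perturbation bounded by $1$. So A1 holds, and A3 is vacuous. We have $\psi_p(x_j)\leq\mu_p^m|x_j|$, and $\psi_p(x_j)=0$ unless $|x|>2^{-p}$. Hence A2 holds with $L=1$ for any family whose $(i,j)$ entry at $2^{-p}$ is at least $\mu_p^m$ for all stages $p$ that occur. The family $\omega$ is of this kind.

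For a second such family, put $\mu_p=\mu_{p_0}$ for $p<p_0$, and put $\mu_p=0$ for stages $p>p_0$ that never start. At most one stage starts without being completed, so $\sum_p\mu_p<\infty$ by \eqref{sum}. Let $\tilde w$ interpolate the values $\tilde w(2^{-p})=\mu_p$ linearly, with $\tilde w(0)=0$. It is continuous and nondecreasing, and $\int_0^1\tilde w(r)\,dr/r\leq(\ln2)\sum_p\mu_p<\infty$. Take $\tilde\omega_{ij}=\tilde w^m$ and all other entries zero. $\diamond$

\noindent{\bf Theorem 2:}
Suppose that \eqref{test} fails at $(i,j)$. For every $T>0$, every causal controller, and every initial state with $x_i(0)\neq0$, there is a plant in $\mathcal P(\omega)\cap\mathcal P_*$ that the controller does not regulate from that state.

\noindent{\bf Proof of Theorem 2:}
Assume that the controller regulates all these plants from the given state. Call the start of a stage, or a reversal, an {\em event}. We construct a plant and a closed-loop solution together, one event at a time.

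At an event, freeze the new values of $\delta$ and $p$ for all later times. By Lemma~7 and the assumption, the solution built so far extends, for this frozen plant, to a closed-loop solution with $x(t)\to0$. Along it $V_p\to0$, so a next event occurs, strictly later and before $T$. Keep the plant and the solution up to that event, and repeat.

The event times increase to a limit $t_*\leq T$. On $[t_*,T)$, put $\delta=0$ and $p=p_0$. The resulting plant is again covered by Lemma~7. By causality, the constructed trajectory is a closed-loop solution for it on $[0,t_*)$. By assumption, this trajectory is part of a convergent solution on $[0,T)$, so $x$ is bounded.

Hence $\dot x_i$ is bounded. Between consecutive reversals within one stage, $x_i$ changes by a fixed positive amount, so each stage contains finitely many reversals. As there are infinitely many events, all stages $p\geq p_0$ are completed.

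In a saturated stage, $|x_j|\geq\mu_p^{-m}\geq2^{N_p}$ at some time. Since $x$ is bounded, there is an $N$ with $N_p\leq N$ for all $p$. Then
\[
\sum_p\mu_p\geq\sum_p\min\{\hat\mu_p,2^{-N}\}=\infty,
\]
which contradicts \eqref{sum}. $\diamond$

Theorems~1 and 2 combine into the following characterization.

\noindent{\bf Corollary 1:}
For any $T>0$, some causal controller regulates every plant of $\mathcal P(\omega)$ from every initial state if and only if \eqref{test} holds. In that case, it can be chosen to keep $u$ and $z$ bounded along each solution.

\noindent{\bf Remark 4:}
For $\omega_{ij}(r)=(1+\ln(1/r))^{-a_{ij}}$ with $a_{ij}>0$, the criterion is $a_{ij}>j-i-1$. Theorem~2 also shows that, for $n\geq3$, no single causal controller regulates all of $\mathcal P_*$. Thus the dependence on $w$ in Theorem~1 cannot be removed. $\diamond$

\subsection{Growth Allowed by the Dominance Condition}
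For $a\geq0$, consider
\begin{align}
\dot x_1=(1+x_1^2)(1+|x_3|)^ax_2,\quad \dot x_2=x_3,\quad \dot x_3=u.\label{dom}
\end{align}
Assumption A5 of \cite{KK21} permits only $a=0$.

\noindent{\bf Proposition 1:}
If $0\leq a<1$, then \eqref{dom} belongs to $\mathcal P(0)$, so Theorem~1 applies. If $a\geq1$, no input makes the solution from $(0,2,0)$ converge to the origin.

\noindent{\bf Proof of Proposition 1:}
Assumption A2 is immediate, as is A1 at indices $1$ and $3$. For bounded $x_1,x_2$ and $a<1$, we have $f_1=o(|x_3|)$, which gives A1 at index $2$.

For $a\geq1$, put $H=\arctan x_1+x_2^2/2$. While $x_2>0$,
\[
\dot H=x_2\big((1+|x_3|)^a+x_3\big)\geq0.
\]
Thus $H\geq2$ and $x_2^2>4-\pi$. By continuity, $x_2>\sqrt{4-\pi}$ as long as the solution exists. $\diamond$

\noindent{\bf Remark 5:}
Feedforward terms also need some restriction at infinity. The plant $\dot x_1=x_2+x_3^2$, $\dot x_2=x_3$, $\dot x_3=u$ satisfies A2 with $\omega_{13}(r)=r$, but violates A1. If $x(t)\to0$ as $t\to T$, integration by parts gives
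\[
-x_1(0)=\int_0^T(x_3^2-tx_3)\,dt\geq-T^3/12.
\]
So no state with $x_1(0)>T^3/12$ can be regulated in time $T$. We do not claim that A1 is necessary for each individual plant. $\diamond$

\section{Illustrative Example}
Let $\theta_1,\ldots,\theta_4$ be unknown constants with $\theta_2\theta_4\neq0$, and let $d_a,d_b$ be bounded measurable signals with unknown bounds. Consider
\begin{align*}
\dot x_1&=(1+x_3^2)^{1/4}(x_2^3-x_2)+\theta_1z_ax_1+d_a(t)\sin^2x_3,\\
\dot x_2&=\theta_2\big(2+\sin(z_bu)\big)x_3+\theta_3x_1e^{x_2},\\
\dot x_3&=\theta_4(u^3-u)+d_b(t)e^{x_2x_3}+z_a^2+\cos z_b,\\
\dot z_a&=-z_a+x_1^2,\qquad \dot z_b=-z_b+x_3^2+u.
\end{align*}
The cubic terms give A1 at indices $1$ and $3$, with $b_1=1$ and $b_3=S(\theta_4)$. For bounded $z_a,x_1,x_2$, there is a constant $C$ with $|f_1|\leq C(1+|x_3|^{1/2})$ and $S(\theta_2)S(x_3)f_2\geq|\theta_2||x_3|-C$. This gives A1 at index $2$.

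For $|x|\leq1/2$, the gain $g_1=(1+x_3^2)^{1/4}(x_2^2-1)$ lies in $[-2,-3/4]$, and $\sin^2x_3\leq|x||x_3|$. So A2 holds with $\beta_1=-1$, $\beta_2=S(\theta_2)$, and $\omega_{13}(r)=r$. The two stable filters satisfy A3. Theorem~1 therefore applies for every $T$, with the second choice of $w$ in Remark~2.

This plant lies outside the class of \cite{KK21} for several reasons. The coefficient of $x_2$ in the first equation changes sign and violates cascading dominance. That equation also contains an uncertain feedforward term. The input enters non-affinely with unknown sign, and the coupling to $z_a$ is unbounded.

\section{Conclusion}
For the class defined by Assumptions A1--A3, the integral test \eqref{test} decides whether robust prescribed-time regulation is possible. When it holds, fast steering combined with a monitored linear terminal law achieves regulation with bounded input, without a plant model or known control directions. When it fails, every causal controller is defeated by some perturbed integrator chain. Smaller transients, output feedback, and keeping the state at the origin after time $T$ are left open.

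\end{document}
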